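# The Price of Personalized Alignment: Temperature-Zero Regret Is Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized alignment can have bounded temperature-zero regret, but existing theory does not say what sets the size of the bound or which users bear it. This paper shows that regret is a description length. We consider classes in which preference strengths reveal no more than the optimal responses do. Up to constants, every admissible learner is matched, at all truths and all horizons at once, by a fixed list of recommendation rules whose $k$th entry costs $\log k$. The minimax lifetime regret is of order $\log M$, where $M$ is the number of optimal rules, for *every* such class and *every* distribution of prompts and users. Finiteness of $M$ is necessary and sufficient for bounded online regret and for exponentially small offline regret. Individual regrets are governed by the Slepian–Wolf region. Finally, with no restriction on strengths, the optimal regret per user has the order of the Shannon entropy of the population's tastes.

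## 1 Introduction

Personalized reward models serve users who disagree by combining one shared representation with a separate linear head for each user (Bose et al., 2025; Shenfeld et al., 2025). Kang (2026a) evaluates such models by their temperature-zero regret, the reward lost by recommending the top-ranked response. Under compactness and a reward gap, greedy learning has bounded regret, which that paper attributes to a user-diversity condition.

Boundedness leaves the cost of personalization undetermined. For a low-rank model with $U$ users and $N$ prompts, the proved bound is at least of order $(UN)^2$, and it diverges when any user becomes rare. The diversity condition cannot separate cheap problems from expensive ones, because it always holds under that paper's assumptions (Remark 3.1).

We therefore ask: *which regret curves, viewed as functions of both the truth and the horizon, can a learner have, and how is their total divided among the users?*

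This paper answers the question up to constants, under a distortion condition that prevents preference strengths from encoding other decisions. Given a list $f_1,f_2,\dots$ of recommendation rules, a simple learner has regret of order at most

$$\min_k\ \{T\cdot(\text{one-step regret of }f_k)+\log(k+1)\}.$$

Our main result is the converse: every admissible learner pays this much for some list, simultaneously at every truth and every horizon. At infinite horizon, regrets obey Kraft's inequality, and the minimax value is the logarithm of the number of optimal rules. That number appears in Kang (2026a) only inside the proof of an isolation lemma. Earlier lower bounds of this order for noisy online prediction concern specially constructed classes (Wu et al., 2023). Ours holds for each class and each traffic distribution.

Sections 2 and 3 give the model and the decision framework. Section 4 characterizes online regret, and Section 5 treats offline learning. Section 6 determines the cost of user diversity and its division among users. Appendix A discusses related work, and Appendices B–D contain the proofs.

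## 2 Setup

### 2.1 Interaction model

The prompt space $\mathcal X$ is standard Borel. The response space $\mathcal A$ and the user set $\mathcal U$ are finite or countable. In round $t$, an independent prompt–user pair $Z_t=(X_t,I_t)$ is drawn from the *traffic* $\nu=d_0\times\rho$. A reference policy $\pi_0(\cdot\mid x)$ is known. The learner shows a slate of $K\ge2$ responses drawn i.i.d. from a policy $\pi_t(\cdot\mid Z_t)$ of its choice.

### 2.2 Preference model and feedback

A truth $p$ in a class $\mathcal P$ specifies a $\pi_0$-centered reward $R_p(z,a)$. From the slate $(a_1,\dots,a_K)$, the user chooses position $k$ with probability proportional to $\exp R_p(z,a_k)$. We write $W_t$ for the chosen response. The main example is $R_p((x,i),a)=\langle\lambda_i,\phi(x,a)\rangle$, with an unknown representation $\phi$ and unknown heads $\lambda_i$.

Let $\|R\|^2=\mathbb E\,R(Z,A)^2$, where $Z\sim\nu$ and $A\sim\pi_0(\cdot\mid X)$. Truths at distance zero are identified.

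## 3 Decision framework

### 3.1 Temperature-zero regret

A *rule* is a measurable map $f:\mathcal X\times\mathcal U\to\mathcal A$ with values in the support of $\pi_0$. We identify rules that agree $\nu$-almost everywhere. They form a complete separable metric space under

$$d(f,g)=\nu\{f\ne g\}.$$

Let $a_p$ be the optimal rule under $p$, and put

$$\mathcal G_p(f)=\mathbb E\big[R_p(Z,a_p(Z))-R_p(Z,f(Z))\big].$$

Before round $t$, a learner $\mathsf A$ chooses $\pi_t$ and a rule $\hat f_t$, as jointly measurable functions of the history and a random seed. Its regret is

$$\operatorname{Regret}^{\mathsf A}_p(T)=\sum_{t=1}^T\mathbb E_p\,\mathcal G_p(\hat f_t),\qquad 1\le T\le\infty .$$

We call the value at $T=\infty$ the *lifetime regret*.

A learner is *$\beta$-admissible* if $\pi_t\le\beta\pi_0$ always. This includes the admissible learners of Kang (2026a), and in particular the greedy learner. If $\pi_0$ is uniform on $1/\alpha$ responses, every learner supported on them is $(1/\alpha)$-admissible.

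### 3.2 Structural regularity conditions

Throughout, we fix $0<\Delta\le2B$ and $\alpha>0$, set $b=e^{2B}$, and assume the following for every $p\in\mathcal P$ and almost every $z=(x,i)$.

- **(A1) Bounded rewards.** $|R_p(z,a)|\le B$ on the support of $\pi_0$.
- **(A2) Reward gap.** The response $a_p(z)$ beats every other supported response by at least $\Delta$.
- **(A3) Coverage.** $\pi_0(a_p(z)\mid x)\ge\alpha$.

A rule satisfying the inequality in (A3) is called *covered*. Covered rules form a closed set. Compared with Kang (2026a), we drop compactness and add (A3), which makes the constants explicit. Let $M\le\infty$ be the number of distinct rules $a_p$ with $p\in\mathcal P$.

**Remark 3.1.** Under Conditions (C1)–(C2) of Kang (2026a), that paper's diversity condition cannot fail. Its lemma "Automatic fixed-scale truth-centered loss gap" proves item (iii) of its theorem "Fixed-scale minimax characterization", and that item is shown there to be equivalent to diversity. The hypothesis of its logarithmic lower bound is thus never met.

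### 3.3 Distortion

**Definition 3.2.** A family $\mathcal Q\subseteq\mathcal P$ has *distortion at most* $L\ge1$ if

$$\|R_p-R_q\|^2\le 2L\alpha\Delta^2\,d(a_p,a_q)\qquad\text{for all }p,q\in\mathcal Q .$$

The reverse inequality with $L=1$ always holds (Lemma B.1). Bounded distortion therefore says that truths are statistically about as far apart as their decisions. Our minimax statements use one more condition.

- **(A4) Representatives.** Some family $\mathcal Q\subseteq\mathcal P$ of distortion at most $L$ realizes all $M$ optimal rules.

**Flat truths.** Let $\pi_0$ be uniform on $1/\alpha$ responses. The *flat truth* with rule $f$ is

$$R_f(z,a)=\Delta\,(\mathbf 1\{a=f(z)\}-\alpha).$$

Any family of flat truths has distortion $1$, under any traffic. If $B\ge\Delta$, a class that restricts the optimal rule arbitrarily and leaves the strengths free thus satisfies (A4) with $L=1$. When each user follows one of $J$ rules, a flat truth has a $J$-dimensional shared representation with heads $\Delta e_1,\dots,\Delta e_J$.

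**Finite menus.** Suppose each user's reward belongs to a fixed finite menu whose members have distinct optimal rules. Both sides in Definition 3.2 are $\rho$-weighted sums over users. Hence (A4) holds with $L$ independent of the number of users, of $\rho$, and of any constraints linking the users.

## 4 Online alignment

This section introduces list learners and shows that they exhaust the achievable regret curves. It then specializes to lifetime regret.

### 4.1 List learning

A *list* is a finite or infinite sequence $\mathbf f=(f_1,f_2,\dots)$ of covered rules. Fix positive weights with $\sum_k\mu_k\le1$; the default is $\mu_k=1/(k(k+1))$. Set $\tau=\alpha\Delta/(8b^2)$. In round $t$, the *list learner* does the following.

1. It draws $\hat f_t=f_k$ with probability proportional to $\mu_k\exp\big(\tau\sum_{u<t}s_u(f_k)\big)$.
2. It samples the slate from $\pi_0$.
3. It scores each rule by $s_t(f)=\mathbf 1\{W_t=f(Z_t)\}/\pi_0(f(Z_t)\mid X_t)$.

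This is exponential weighting. It uses neither the traffic nor a model of preference strengths.

**Definition 4.1 (Description cost).**

$$\operatorname{Cost}^{\mathbf f}_p(T)=\min_k\Big\{T\,\mathcal G_p(f_k)+\frac{\log(k+1)}{\alpha\Delta}\Big\}.$$

### 4.2 Main result

**Theorem 4.2 (Achievable regret curves).** *Assume (A1)–(A3).*

*(i) For every list $\mathbf f$, the list learner with default weights satisfies*

$$\operatorname{Regret}_p(T)\le64b^3\operatorname{Cost}^{\mathbf f}_p(T)\qquad\text{for all }p\in\mathcal P,\ 1\le T<\infty .$$

*(ii) Let $\mathcal Q\subseteq\mathcal P$ have distortion at most $L$. For every $\beta$-admissible learner $\mathsf A$ there is one list $\mathbf f$ such that*

$$\operatorname{Cost}^{\mathbf f}_p(T)\le40\,b\beta L\operatorname{Regret}^{\mathsf A}_p(T)+\frac{20}{\alpha\Delta}\qquad\text{for all }p\in\mathcal Q,\ 1\le T<\infty .$$

The list in (ii) may depend on the learner, the family and the traffic, but not on $p$ or $T$. The family may be uncountable and noncompact, and no truths or horizons are excluded.

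*Proof sketch.* For (ii), run the learner against simulated users who behave as if its current recommendation were correct. The divergence from the real interaction to this single simulated one is bounded by a multiple of the regret, at every truth. So if the learner has regret $r$ at $p$, it behaves as though $p$ were true with simulated probability at least $e^{-O(r)}$. For separated truths these events are disjoint, even when their horizons differ. This yields $e^{O(r)}$ rules that serve all truth–horizon pairs of regret at most $r$. We concatenate these sets over $r=1,2,4,\dots$. The full proof is in Appendix C. ∎

### 4.3 Bounded regret

**Theorem 4.3 (Kraft's inequality for regret).** *Assume (A1)–(A3).*

*(i) If $a_p=f_k$, the list learner has $\operatorname{Regret}_p(\infty)\le\frac{32b^3}{\alpha\Delta}\log\frac1{\mu_k}$.*

*(ii) If $\mathcal Q$ has distortion at most $L$, every $\beta$-admissible learner satisfies*

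$$\sum_{p\in\mathcal Q}\exp\big(-2b\beta L\alpha\Delta\operatorname{Regret}^{\mathsf A}_p(\infty)\big)\le1 .$$

*(iii) Under (A4), with the infimum over $\beta$-admissible learners,*

$$\frac{1}{2b\beta L}\cdot\frac{\log M}{\alpha\Delta}\ \le\ \inf_{\mathsf A}\sup_{p\in\mathcal P}\operatorname{Regret}^{\mathsf A}_p(\infty)\ \le\ 32b^3\cdot\frac{\log M}{\alpha\Delta}.$$

Traffic thus determines when regret is paid, but not the order of its total. A rare user is learned slowly and is also served rarely, and the two effects cancel. In the basic pairwise model, the constants nearly meet.

**Proposition 4.4 (Pairwise comparisons).** *Take two responses, uniform $\pi_0$ and $K=2$. For any $M$ flat truths and any traffic, with the infimum over all learners,*

$$\frac{2\log M}{\tanh(\Delta/2)}\le\inf_{\mathsf A}\sup_p\operatorname{Regret}^{\mathsf A}_p(\infty)\le\frac{\Delta\log M}{C_\Delta}.$$

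*Here $C_\Delta=\log2-h_2(1/(1+e^{\Delta}))$, and $h_2$ is the binary entropy in nats.*

As $\Delta\to0$, the two sides are asymptotic to $4\log M/\Delta$ and $8\log M/\Delta$.

For real-valued heads, it is enough to find a large subfamily of low distortion.

**Corollary 4.5 (Low-rank personalization).** *Take $U$ users, $N$ prompts, two responses, uniform $\pi_0$ and $J\le\min(U,N)$. Let $\mathcal P$ consist of all truths whose $U\times N$ matrix of reward differences has rank at most $J$ and entries of absolute value in $[\Delta,2B]$. For all $d_0$ and $\rho$ of full support,*

$$\frac{\log2}{4b}\,\frac{J(U+N)}{\Delta}\le\inf_{\mathsf A}\sup_{p}\operatorname{Regret}^{\mathsf A}_p(\infty)\le64b^3\,\frac{J(U+N)}{\Delta}\log\Big(1+\frac{8BJ}\Delta\Big).$$

For $J\ge2$, this class contains two flat truths that differ only at the rarest prompt–user pair, of mass $\nu_{\min}\le1/(UN)$. The loss gap in Theorem 4.4 of Kang (2026a) is then $O(\Delta^2\nu_{\min})$. For fixed $B$, the bound given there for greedy learning is consequently at least of order $\Delta^{-4}\nu_{\min}^{-2}$.

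**Remark 4.6.** Condition (A4) cannot simply be deleted from Theorem 4.3(iii). The strength of a frequent user's preference can encode the decisions of rare users. Appendix C.4 gives such a class with $M=\infty$ and bounded regret.

## 5 Offline alignment

An offline learner maps $n\ge0$ i.i.d. observations, with slates drawn from $\pi_0$, to a rule. Let $\mathcal R_p(n)$ be its expected one-step regret. Applied to the prefixes of one log, it becomes a $1$-admissible online learner with regret $\sum_{n<T}\mathcal R_p(n)$. Section 4 therefore constrains the area under every offline learning curve. It also gives an exact criterion for the two benchmark rates of Kang (2026a).

**Theorem 5.1 (Necessity and sufficiency).** *Assume (A1)–(A4) and fix $\beta\ge1$. The following are equivalent.*

1. *$M<\infty$.*
2. *Some $\beta$-admissible learner has $\sup_p\operatorname{Regret}_p(\infty)<\infty$.*
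3. *Some offline learner has $\sup_p\sum_n\mathcal R_p(n)<\infty$.*
4. *Some offline learner has $\sup_p\mathcal R_p(n)\le Ce^{-cn}$ for constants $C,c>0$, and hence sample complexity $O(\log(1/\varepsilon))$.*

*Proof deferred to Appendix D.1.*

## 6 User diversity

In this section $\mathcal U=\{1,\dots,U\}$ and $\rho$ has full support.

### 6.1 The cost of a diverse population

Fix $d_0$ and a set $\mathcal T$ of single-user rewards satisfying (A1)–(A3). Call their optimal rules *tastes*. Suppose there are $\ell<\infty$ tastes, any two of which differ on $d_0$-mass at least $\delta>0$. Compactness in the supremum norm and the reward gap guarantee this, as in the proof of Lemma 4.1 of Kang (2026a).

Let $\mathcal P\subseteq\mathcal T^U$ be closed under permutations of the users. If $U_j$ users have taste $j$ under $p$, the *Shannon diversity* of $p$ is

$$\operatorname{Div}(p)=\sum_j\frac{U_j}U\log\frac U{U_j}.$$

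The next result needs no distortion assumption.

**Theorem 6.1 (Diversity is the cost).** *There are $c,C>0$, depending only on $B,\Delta,\alpha,\ell,\delta,\beta$, such that the following hold for all $U$ and $\rho$.*

*(i) One list learner has $\operatorname{Regret}_p(\infty)\le C(1+U\operatorname{Div}(p))$ for every $p\in\mathcal P$.*

*(ii) For every $\beta$-admissible learner and every $p\in\mathcal P$, some permutation $q$ of $p$ has $\operatorname{Regret}_q(\infty)\ge c\,U\operatorname{Div}(p)$.*

*Proof deferred to Appendix D.2.*

A unanimous population costs $O(1)$ in total. A minority of $1\le m\le U/2$ users costs order $m\log(U/m)$, however seldom its members visit.

### 6.2 Individual regret

Let the truth be flat, with a random rule $F=(F_1,\dots,F_U)$ drawn from a finitely supported prior. Here $F_i$ is user $i$'s rule, and a shared representation appears as dependence among the $F_i$. Let $r_i$ be the part of the lifetime regret incurred by user $i$, averaged over the prior. With $H$ denoting Shannon entropy, the Slepian–Wolf region is

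$$\mathrm{SW}=\Big\{h\in\mathbb R^U:\ \sum_{i\in S}h_i\ge H(F_S\mid F_{S^c})\ \text{ for all }S\subseteq\mathcal U\Big\}.$$

By *posterior sampling* we mean drawing $\hat f_t$ from the posterior and the slates from $\pi_0$.

**Theorem 6.2 (Who pays).**

*(i) For every $\rho$ and every $\beta$-admissible learner, $2b\beta\alpha\Delta\,(r_1,\dots,r_U)\in\mathrm{SW}$.*

*(ii) For every $\rho$ and every $S$, posterior sampling has $\sum_{i\in S}r_i\le\frac{8b^3}{\alpha\Delta}H(F_S)$.*

*(iii) For every $h\in\mathrm{SW}$ and $\varepsilon>0$, there is a $\rho$ under which posterior sampling has $r_i\le\frac{8b^3}{\alpha\Delta}(h_i+\varepsilon)$ for all $i$.*

*Proof deferred to Appendix D.3.*

Up to constants, each group must pay for what only its members can reveal, and need not pay more than its own entropy. Arrival frequencies can realize every division consistent with the lower limits.

## 7 Conclusion

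Under bounded distortion, achievable temperature-zero regret curves are the description costs of lists. The number of optimal rules sets the minimax total, and traffic decides when it is paid and by whom. Our constants are exponential in $B$, the upper and lower bounds differ by a factor that includes $\beta L$, and list learning need not be computationally efficient. We leave open a characterization for classes in which strengths encode decisions.

## Appendix A. Related works

**Alignment and shared representations.** The model, the regret criterion and the notion of admissibility come from Kang (2026a,b). Greedy learning under the KL-regularized criterion is analyzed by Wu et al. (2025) and Wang et al. (2026). Task diversity helps in recovering a shared subspace (Tripuraneni et al., 2021; Niu et al., 2024; Cai et al., 2026). This is consistent with Theorem 6.1, whose target is the decisions of the users actually present.

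**Online prediction with noisy labels.** Ben-David et al. (2009) prove a horizon-free $O(\log M)$ mistake bound under bounded noise. Wu et al. (2023) extend such bounds to general noise and construct classes that require $\Omega(\log M)$ mistakes. Wu and Santhanam (2021) characterize almost surely finite mistake counts by a countability condition, a qualitative predecessor of Theorem 4.3. Our upper bounds adapt standard exponential weighting (Vovk, 1990) to importance-weighted Borda scores of the kind used by Saha et al. (2021). Koolen (2013) describes achievable regret trade-offs for adversarial experts.

**Coding and cumulative risk.** Definition 4.1 is an analogue of the index of resolvability of Barron and Cover (1991), which is classically an upper bound. Converting a sequence of estimates into one law on histories is also classical. Combined with coding arguments, it gives minimax lower bounds and bounds outside exceptional sets of parameters (Rissanen, 1984; Merhav and Feder, 1995; Haussler and Opper, 1997; Barron and Hengartner, 1998). Lemma B.4 applies this device to recommendations and adaptive slates.

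**Information and its allocation.** Cumulative error is related to entropy by Haussler et al. (1994) and Guo et al. (2005), and posterior sampling to information gain by Russo and Van Roy (2016). Entropy terms appear in the collaborative bounds of Christiano (2016). The region in Theorem 6.2 is that of Slepian and Wolf (1973). Part (iii) is inspired by the theorem that weighted Shapley values cover the core (Monderer et al., 1992).

**Summary of the distinction.** To our knowledge, the converse in Theorem 4.2, with one list for all truths and horizons, is new. The same holds for the class-by-class determination of lifetime regret under preference feedback and for the population results of Section 6.

## Appendix B. Technical lemmas

Whenever a family $\mathcal Q$ of distortion at most $L$ and a $\beta$-admissible learner are fixed, write

$$\kappa=b\beta L\alpha\Delta^2,\qquad D_p(T)=\sum_{t\le T}d(\hat f_t,a_p),\qquad\bar D_p(T)=\mathbb E_pD_p(T).$$

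**Lemma B.1 (Regret and disagreement).** *For $p,q\in\mathcal P$ and any rule $f$,*

$$\mathcal G_p(f)\ge\Delta\, d(a_p,f),\qquad \|R_p-R_q\|^2\ge2\alpha\Delta^2d(a_p,a_q).$$

*If $p\in\mathcal Q$ and $f$ lies in the closure of $\{a_q:q\in\mathcal Q\}$, then $\mathcal G_p(f)\le2L\Delta\, d(a_p,f)$.*

*Proof.* The first inequality is (A2). Put $R=R_p-R_q$ and $y(z)=R(z,a_p(z))-R(z,a_q(z))$. Where the two rules agree, $y=0$. Elsewhere, $y$ is at least $2\Delta$ and at least the pointwise regret of $a_q$ under $p$. By (A3),

$$y(z)^2\le\frac2\alpha\sum_a\pi_0(a\mid x)R(z,a)^2 .$$

Thus $4\Delta^2d(a_p,a_q)\le\mathbb Ey^2\le2\|R\|^2/\alpha$, which is the second inequality. For $p,q\in\mathcal Q$,

$$\mathcal G_p(a_q)\le\mathbb Ey\le\frac{\mathbb Ey^2}{2\Delta}\le\frac{\|R\|^2}{\alpha\Delta}\le2L\Delta\, d(a_p,a_q).$$

This passes to the closure because $\mathcal G_p$ is $2B$-Lipschitz in $d$. ∎

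**Lemma B.2 (Information in one round).** *Let $Z\sim\nu$, and draw the slate i.i.d. from $\pi\le\beta\pi_0$. For $p,q\in\mathcal Q$, the expected KL divergence between their choice laws is at most $\kappa\,d(a_p,a_q)$.*

*Proof.* For $u,v\in[-B,B]^K$, Taylor's formula for log-sum-exp gives

$$\mathrm{KL}(\operatorname{softmax}u\,\|\operatorname{softmax}v)=\int_0^1(1-s)\operatorname{Var}_{k\sim\operatorname{softmax}(u+s(v-u))}(v_k-u_k)\,ds .$$

Each softmax coordinate is at most $b/K$, so this is at most $\frac b{2K}\sum_k(u_k-v_k)^2$. Averaging gives at most $\frac{b\beta}2\|R_p-R_q\|^2\le\kappa\,d(a_p,a_q)$. ∎

**Lemma B.3 (Winner scores).** *Let the slates be drawn from $\pi_0$, let $p\in\mathcal P$, and let $f$ be covered. Put $\xi_t(f)=s_t(a_p)-s_t(f)$ and $\bar\xi(f)=\mathbb E_p\xi_t(f)$. Then*

$$\frac{\mathcal G_p(f)}{2b}\le\bar\xi(f)\le b\,\mathcal G_p(f),\qquad\mathbb E_pe^{-\tau\xi_t(f)}\le1-\frac\tau2\bar\xi(f).$$

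*Proof.* By symmetry of the slate positions,

$$\mathbb P_p(W_t=a\mid Z_t=z)=\pi_0(a\mid x)\,g_z(R_p(z,a)),\qquad g_z(r)=K\,\mathbb E\frac{e^r}{e^r+\Sigma},\tag{1}$$

where $\Sigma=\sum_{k=2}^Ke^{R_p(z,A_k)}$. We claim that on $[-B,B]$,

$$g_z\le b,\qquad\frac1{2b}\le g_z'\le b.\tag{2}$$

The first bound follows from $e^r+\Sigma\ge Ke^r/b$. For the second, $g_z'(r)=K\,\mathbb E\,\psi(\Sigma e^{-r})$ with $\psi(u)=u/(1+u)^2$. The argument $\Sigma e^{-r}$ is within a factor $b$ of $K-1$. Moreover, $\log\psi(u)$ is $1$-Lipschitz in $\log u$, and $K\psi(K-1)=(K-1)/K\in[\frac12,1]$. This proves (2).

By (1), $\mathbb E_p[s_t(f)\mid Z_t=z]=g_z(R_p(z,f(z)))$, so (2) gives the bounds on $\bar\xi$. Where $f(z)\ne a_p(z)$, the two scores are nonzero on disjoint events, and each has conditional second moment at most $b/\alpha$. Therefore

$$\mathbb E_p\xi_t(f)^2\le\frac{2b}\alpha\, d(a_p,f)\le\frac{4b^2}{\alpha\Delta}\bar\xi(f)=\frac{\bar\xi(f)}{2\tau}.$$

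Finally, $\tau|\xi_t|\le\Delta/(8b^2)\le1$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. ∎

**Lemma B.4 (Self-generated feedback).** *For each $\varepsilon>0$ there is a law $\mathbb Q$ on the seed and the infinite history such that*

$$\mathrm{KL}(\mathbb P_p^T\,\|\,\mathbb Q^T)\le2\kappa\bar D_p(T)+\varepsilon\qquad\text{for all }p\in\mathcal Q,\ T\le\infty .$$

*The superscript denotes restriction to the seed and the first $T$ rounds.*

*Proof.* Fix a sequence in $\mathcal Q$ whose rules are dense among those of $\mathcal Q$. Let $q_t$ be its first member satisfying

$$d(\hat f_t,a_{q_t})\le\inf_{q\in\mathcal Q}d(\hat f_t,a_q)+\varepsilon2^{-t}/\kappa .$$

Then $q_t$ is a measurable function of the seed and the first $t-1$ rounds. For every $p\in\mathcal Q$, the triangle inequality gives

$$d(a_p,a_{q_t})\le2d(a_p,\hat f_t)+\varepsilon2^{-t}/\kappa .$$

Define $\mathbb Q$ by running the learner with traffic $\nu$ and drawing the choice in round $t$ according to $q_t$. Only the choice kernels differ between $\mathbb P_p$ and $\mathbb Q$. The chain rule and Lemma B.2 prove the claim for finite $T$. The case $T=\infty$ follows from the continuity of KL divergence along increasing $\sigma$-fields. ∎

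## Appendix C. Proofs for Section 4

### C.1 Upper bounds

*Proof of Theorems 4.2(i) and 4.3(i).* Put $\Phi_t=\sum_k\mu_k\exp(-\tau\sum_{u\le t}\xi_u(f_k))$, so that $\Phi_0\le1$. Let $w_t(k)$ be the learner's probabilities in round $t$. Since $s_u(a_p)$ does not depend on $k$,

$$\Phi_t/\Phi_{t-1}=\sum_kw_t(k)\,e^{-\tau\xi_t(f_k)}.$$

Use $\log y\le y-1$ and Lemma B.3 to bound $\log\Phi_T$ from above, and keep only the $k$th term to bound it from below:

$$\log\mu_k-\tau T\bar\xi(f_k)\le\mathbb E_p\log\Phi_T\le-\frac\tau2\sum_{t\le T}\mathbb E_p\bar\xi(\hat f_t).$$

Converting $\bar\xi$ to $\mathcal G_p$ by Lemma B.3 gives

$$\operatorname{Regret}_p(T)\le4b^2\,T\,\mathcal G_p(f_k)+\frac{32b^3}{\alpha\Delta}\log\frac1{\mu_k}.$$

Taking $f_k=a_p$ proves Theorem 4.3(i). The default weights satisfy $\log(1/\mu_k)\le2\log(k+1)$, which proves Theorem 4.2(i). ∎

### C.2 Construction of the list

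*Proof of Theorem 4.2(ii).* Fix $r\ge1$. Define

$$\mathcal S_r=\{(p,T):p\in\mathcal Q,\ 1\le T<\infty,\ \kappa\bar D_p(T)\le r\},\qquad\epsilon(T)=\frac r{\kappa T}.$$

Call $(p,T)$ and $(q,T')$ *separated* if $d(a_p,a_q)>4\epsilon(\min(T,T'))$.

**Step 1: a pairwise separated subset of $\mathcal S_r$ has at most $e^{8r}$ elements.** For $(p,T)\in\mathcal S_r$, let $E_{p,T}=\{\kappa D_p(T)\le2r\}$. Markov's inequality gives $\mathbb P_p(E_{p,T})\ge1/2$. Take $\mathbb Q$ from Lemma B.4 with $\varepsilon=1$. By data processing,

$$\tfrac12\log\frac1{\mathbb Q(E_{p,T})}-\log2\le2r+1,$$

so $\mathbb Q(E_{p,T})\ge e^{-8r}$. On $E_{p,T}\cap E_{q,T'}$, the triangle inequality gives

$$\min(T,T')\,d(a_p,a_q)\le D_p(T)+D_q(T')\le4r/\kappa .$$

Separated pairs therefore have disjoint events, and the bound follows.

**Step 2: unbounded horizons.** Let $\Gamma$ be the set of all limits of sequences $a_{p_n}$ with $(p_n,T_n)\in\mathcal S_r$ and $T_n\to\infty$. Any finitely many distinct points of $\Gamma$ can be approximated by equally many pairwise separated pairs. Hence $|\Gamma|\le e^{8r}$.

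Call $(p,T)\in\mathcal S_r$ *missed* if $d(a_p,f)>5\epsilon(T)$ for every $f\in\Gamma$. We claim that the missed pairs have bounded horizons. Otherwise, choose missed pairs $(p_n,T_n)$ with $T_n$ increasing to infinity.

The set $\{a_{p_n}\}$ is totally bounded. Indeed, since $\epsilon(T_n)\to0$, an infinite subsequence with pairwise distances bounded away from zero would have a pairwise separated tail, contradicting Step 1. By completeness, we may pass to a subsequence converging to a rule $f$, and then $f\in\Gamma$. Pass to a further subsequence with $d(a_{p_{n'}},f)\le\epsilon(T_n)$ whenever $n'>n$. For such indices,

$$d(a_{p_n},a_{p_{n'}})>5\epsilon(T_n)-\epsilon(T_n)=4\epsilon(T_n).$$

This is an infinite pairwise separated set, again contradicting Step 1. The claim follows.

**Step 3: the missed pairs.** Repeatedly choose a pair of largest horizon among the missed pairs that are separated from all earlier choices. Step 2 makes this possible, and by Step 1 the process stops after at most $e^{8r}$ choices.

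Given a missed pair $(p,T)$, let $(q,T')$ be the first chosen pair from which it is not separated. The pair $(p,T)$ was eligible when $(q,T')$ was chosen. So $T'\ge T$, and $d(a_p,a_q)\le4\epsilon(T)$.

Let $\mathcal N_r$ consist of $\Gamma$ and the rules of the chosen pairs. Then $|\mathcal N_r|\le2e^{8r}$, and

$$\text{for each }(p,T)\in\mathcal S_r,\ \text{ some }f\in\mathcal N_r\text{ has }\ d(a_p,f)\le\frac{5r}{\kappa T}.\tag{3}$$

All rules in $\mathcal N_r$ lie in the closure of $\{a_q:q\in\mathcal Q\}$, so they are covered.

**Step 4: concatenation.** Let $\mathbf f$ list $\mathcal N_1,\mathcal N_2,\mathcal N_4,\dots$ in order. An entry from $\mathcal N_r$ has index $k\le4e^{8r}$, so $\log(k+1)\le10r$.

Given $p$ and $T$, let $r\ge1$ be the least power of two with $r\ge\kappa\bar D_p(T)$. By Lemma B.1,

$$r\le1+2\kappa\operatorname{Regret}^{\mathsf A}_p(T)/\Delta .$$

By (3) and Lemma B.1, some entry $f_k$ from $\mathcal N_r$ satisfies $T\mathcal G_p(f_k)\le10L\Delta r/\kappa\le10r/(\alpha\Delta)$. Therefore

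$$\operatorname{Cost}^{\mathbf f}_p(T)\le\frac{20r}{\alpha\Delta}\le\frac{20}{\alpha\Delta}+40\,b\beta L\operatorname{Regret}^{\mathsf A}_p(T).\qquad∎$$

### C.3 Lifetime regret

*Proof of Theorem 4.3(ii)–(iii).* The events $E_p=\{D_p(\infty)<\infty\}$, for $p\in\mathcal Q$, are disjoint. This is because $\hat f_t\to a_p$ on $E_p$, and distinct members of $\mathcal Q$ have distinct rules. If the lifetime regret at $p$ is finite, then $\mathbb P_p(E_p)=1$. Data processing and Lemmas B.4 and B.1 give

$$\mathbb Q(E_p)\ge\exp\big(-\mathrm{KL}(\mathbb P_p^\infty\|\mathbb Q^\infty)\big)\ge\exp\big(-2\kappa\operatorname{Regret}^{\mathsf A}_p(\infty)/\Delta-\varepsilon\big).$$

Sum over $p$ and let $\varepsilon\downarrow0$ to obtain (ii). In (iii), the lower bound follows from (ii), including when $M=\infty$. The upper bound follows from (i) with uniform weights. ∎

*Proof of Proposition 4.4.* For the lower bound, repeat the preceding proof with $q_t$ equal to the flat truth whose rule is $\hat f_t$. The slate contains both responses with probability at most $1/2$. On that event, opposite preferences have divergence $\Delta\tanh(\Delta/2)$; in all other cases the divergence is zero. Thus

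$$\mathrm{KL}(\mathbb P_p^\infty\|\mathbb Q^\infty)\le\tfrac12\tanh(\Delta/2)\operatorname{Regret}_p(\infty),$$

and the lower bound follows.

For the upper bound, use reference slates and a uniform prior. For a slate containing both responses, let $P_a$ be the law of the winner when $a\in\{0,1\}$ is best. Let $\bar P$ be its posterior predictive law at $z$ in round $t$, and put $\gamma_{t,a}(z)=\mathrm{KL}(P_a\|\bar P)$. Then

$$\gamma_{t,0}+\gamma_{t,1}=-2h_2\Big(\frac1{1+e^\Delta}\Big)-\log\big(\bar P(0)\bar P(1)\big)\ge2C_\Delta .$$

Recommend response $1$ with probability $\gamma_{t,0}/(\gamma_{t,0}+\gamma_{t,1})$. When $a$ is best, the error probability is at most $\gamma_{t,a}/(2C_\Delta)$. By the chain rule, $\frac12\sum_t\mathbb E_p\gamma_{t,a_p(Z_t)}(Z_t)$ is the divergence of the data law under $p$ from the uniform mixture, which is at most $\log M$. So the expected number of errors is at most $\log M/C_\Delta$, and each costs $\Delta$. ∎

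*Proof of Corollary 4.5.* Suppose $U\ge N$; otherwise transpose. Fill the first $J$ columns with arbitrary entries $\pm\Delta$, and copy the first column into the others. This gives $2^{JU}\ge2^{J(U+N)/2}$ flat truths in $\mathcal P$. Theorem 4.3(ii), with $\alpha=1/2$, $\beta=2$ and $L=1$, gives the lower bound.

For the upper bound, take any matrix in the class and choose, among its rows, a basis of the row space of maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. After padding with zeros, the matrix is thus a product of factors in $[-1,1]^{U\times J}$ and $[-2B,2B]^{J\times N}$.

Divide the range of each factor entry into $n=\lceil8BJ/\Delta\rceil$ equal cells. Two products whose factor entries share all their cells differ entrywise by at most $8BJ/n\le\Delta$. If both belong to the class, they have the same signs. Hence $M\le n^{J(U+N)}$, and Theorem 4.3(i) applies. ∎

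### C.4 The example in Remark 4.6

Take one prompt, two responses, uniform $\pi_0$ and $K=2$. Users $j=0,1,\dots$ arrive with probabilities $2^{-j-1}$. Under truth $k\ge1$, the first response's reward minus the second's is $1+1/k$ for user $0$, is $-1$ for user $k$, and is $1$ for everyone else. Thus $M=\infty$.

Use reference slates. Let $\theta_k$ be the probability under truth $k$ that user $0$ arrives and chooses the first response. There is a constant $c>0$ with $|\theta_k-\theta_j|\ge2c/j^2$ for all $k\ne j$. Recommend the second response only to those users $j\ge1$ for whom the empirical frequency of this event is at distance less than $c/j^2$ from $\theta_j$.

By Hoeffding's inequality, user $j$ is misclassified after $t$ rounds with probability at most $2e^{-2c^2t/j^4}$, under every truth. The lifetime regret is therefore $O(\sum_j2^{-j}j^4)$, uniformly in $k$.

## Appendix D. Proofs for Sections 5 and 6

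### D.1 Proof of Theorem 5.1

Clearly (4) implies (3). Running the offline learner on prefixes shows that (3) implies (2), and Theorem 4.3(iii) shows that (2) implies (1).

Assume (1), with $M\ge2$, and let $d_{\min}>0$ be the least distance between two optimal rules. Output one of the $M$ rules that maximizes $\sum_{t\le n}s_t(f)$. By Markov's inequality and Lemma B.3, a given $f\ne a_p$ is output with probability at most

$$\mathbb P_p\Big(\sum_{t\le n}\xi_t(f)\le0\Big)\le e^{-n\tau\bar\xi(f)/2}\le e^{-n\tau\Delta d_{\min}/(4b)} .$$

Hence $\mathcal R_p(n)\le2BMe^{-n\tau\Delta d_{\min}/(4b)}$, which is (4). ∎

### D.2 Proof of Theorem 6.1

Order the taste counts as $U_1\ge U_2\ge\cdots$ and put $m=U-U_1$. For $m\ge1$,

$$m\max\Big\{\log2,\log\frac Um\Big\}\le U\operatorname{Div}(p)\le m\log\frac{e\ell U}m.\tag{4}$$

The left inequality uses $U_j\le\min(m,U/2)$ for $j\ge2$. The right one uses $U_1\log(U/U_1)\le m$, and Jensen's inequality for the remaining terms.

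*(i)* At most $\ell\binom Um\ell^m$ assignments of tastes have a given value of $m$. Give each of them weight $\mu=[2^{m+1}\ell\binom Um\ell^m]^{-1}$. The weights sum to at most one, and

$$\log(1/\mu)\le\log(2\ell)+m\log(2e\ell U/m),$$

where the last term is zero if $m=0$. Now apply (4) and Theorem 4.3(i).

*(ii)* Assume $m\ge1$ and put $s=\lfloor U_1/U_2\rfloor$. Form $U_2$ disjoint blocks, each with one user of taste $2$ and $s$ users of taste $1$. Call a least frequent user in each block its *home*, and permute the rewards within the block so that the home has taste $2$. For each choice of one user per block, possibly the home, swap that user's reward with the home's. This produces a family $\mathcal Q$ of $(s+1)^{U_2}$ permutations of $p$.

Suppose $q,q'\in\mathcal Q$ choose users $i\ne i'$ in some block. In that block their tastes differ at both $i$ and $i'$. Their rewards differ at most at $i$, $i'$ and the home, whose frequency is at most $(\rho_i+\rho_{i'})/2$. Summing over such blocks gives

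$$\|R_q-R_{q'}\|^2\le6B^2\sum(\rho_i+\rho_{i'})\le\frac{6B^2}\delta\,d(a_q,a_{q'}).$$

So $\mathcal Q$ has distortion at most $L=3B^2/(\alpha\Delta^2\delta)$. By Theorem 4.3(ii), some $q\in\mathcal Q$ has lifetime regret at least $U_2\log(s+1)/(2b\beta L\alpha\Delta)$.

Finally, $U_2\ge m/\ell$ and $s+1\ge\max\{2,U/(\ell m)\}$. With (4), these give

$$U\operatorname{Div}(p)\le\ell\big(1+\log_2(e\ell^2)\big)\,U_2\log(s+1).\qquad∎$$

### D.3 Proof of Theorem 6.2

*(i)* Fix $S$ and a value $g$ of $F_{S^c}$. Modify the learner so that it recommends $g$ to the users outside $S$, without changing its slates. On truths with $F_{S^c}=g$, its total regret equals the original learner's regret on $S$. Apply Theorem 4.3(ii) to these truths with $L=1$. By Gibbs' inequality, $2b\beta\alpha\Delta$ times their conditional mean regret is at least $H(F_S\mid F_{S^c}=g)$. Average over $g$.

*(ii)* Let $\mathsf H_t$ be the entropy of the posterior of $F$ after $t$ rounds, and define

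$$V_i(\rho)=\sum_{t\ge1}\mathbb E\big[\mathbf 1\{I_t=i\}(\mathsf H_{t-1}-\mathsf H_t)\big].$$

Given the past and $I_t$, the expected drop in entropy is a mutual information, and so is nonnegative. The finitely many truths have distinct observation laws, so $\mathbb E\mathsf H_t\to0$. Thus

$$\sum_iV_i(\rho)=H(F).\tag{5}$$

When $I_t\in S$, the observation depends on $F$ only through $F_S$. The expected drop then equals the expected drop in the posterior entropy of $F_S$. Over all rounds, the latter drops are nonnegative and sum to at most $H(F_S)$. Hence $\sum_{i\in S}V_i\le H(F_S)$.

It remains to compare $r_i$ with $V_i$. Condition on the past and on $Z_t=z$, and let $w$ be the posterior law of $F(z)$. Posterior sampling has conditional expected regret $\Delta(1-\sum_aw_a^2)$.

By (1), (2) and symmetry, the winner has law $P_c(a)=u+v\mathbf 1\{a=c\}$ when $c$ is best, where $v\ge\alpha\Delta/(2b)$ and $u+v\le b\alpha$. Taylor's formula for $y\log y$ gives

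$$\mathrm{KL}(P\|P')\ge\sum_a\frac{(P(a)-P'(a))^2}{2\max(P(a),P'(a))}.$$

The information in the round is therefore at least

$$\sum_cw_c\,\mathrm{KL}\Big(P_c\,\Big\|\sum_{c'}w_{c'}P_{c'}\Big)\ge\frac{v^2}{2b\alpha}\Big(1-\sum_aw_a^2\Big)\ge\frac{\alpha\Delta^2}{8b^3}\Big(1-\sum_aw_a^2\Big).$$

Summing over the visits of user $i$ yields

$$r_i\le\frac{8b^3}{\alpha\Delta}V_i(\rho),\tag{6}$$

which proves (ii).

*(iii)* By (6), it suffices to find $\rho$ with $V_i(\rho)\le h_i+\varepsilon$ for all $i$. We may assume $\sum_ih_i=H(F)$. To see this, decrease the coordinates of $h$ within $\mathrm{SW}$ until each belongs to a tight constraint. The function $S\mapsto H(F_S\mid F_{S^c})$ is supermodular, so a union of tight sets is tight.

*Continuity.* Each $V_i$ is an increasing limit of polynomials in $\rho$, so it is lower semicontinuous. By (5), each $V_i$ is then continuous on the distributions of full support.

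*Widely separated frequencies.* Let $S$ be nonempty and proper, and let $t_S$ be the time of the first visit from $S$. The event $\{t\ge t_S\}$ is determined by $I_1,\dots,I_t$ and contains $\{I_t\in S\}$. Nonnegativity of the expected drops and telescoping give

$$\sum_{i\in S}V_i\le\mathbb E\,\mathsf H_{t_S-1}\le H(F_S\mid F_{S^c})+H(F_{S^c}\mid\text{data before }t_S).$$

Arrivals are independent of $F$. A user $j\notin S$ makes at least $n$ visits before $t_S$ with probability $(\rho_j/(\rho_j+\rho(S)))^n$, and the entropy of $F_j$ given $n$ visits tends to zero. There is therefore a finite $\Lambda>1$ such that, for all $S$ and $\rho$,

$$\min_{j\notin S}\rho_j\ge\Lambda\max_{i\in S}\rho_i\quad\Longrightarrow\quad\sum_{i\in S}V_i(\rho)\le\sum_{i\in S}h_i+\frac\varepsilon U.\tag{7}$$

*A fixed point.* For $y$ in the probability simplex of $\mathbb R^U$, set $\rho_i(y)\propto\Lambda^{U^2y_i}$ and $e(y)=V(\rho(y))-h$. The map $e$ is continuous, and $\sum_ie_i(y)=0$. By Brouwer's theorem, some $y$ equals the Euclidean projection of $y-e(y)$ onto the simplex. This $y$ minimizes $\langle e(y),\cdot\rangle$ over the simplex. Consequently, every $i$ with $y_i>0$ has $e_i=-\zeta$, where $\zeta=-\min_je_j\ge0$.

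If all coordinates of $y$ are positive, then $e=0$ and we are done. Otherwise the smallest coordinate is $0$ and the largest is at least $1/U$. Two consecutive sorted coordinates then differ by at least $1/U^2$. Let $S$ be the set of users below this gap. The hypothesis of (7) holds, and every $j\notin S$ has $y_j>0$. Thus

$$\zeta\le\zeta\,|S^c|=\sum_{i\in S}e_i\le\varepsilon/U .$$

The coordinates of $e$ sum to zero and are all at least $-\zeta$, so each is at most $(U-1)\zeta\le\varepsilon$. ∎
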